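# On the Asymmetry That Round-Robin Scheduling of Time-Sensitive Tasks Can Tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each slot a controller assigns $K$ servers to $K$ of $M>K$ nodes. Each node holds at most one task, which may expire, and its queue is seen only when it is served. Iannello, Simeone and Spagnolini proved that *round robin* (RR) maximizes the throughput if the nodes are statistically identical, $M/K$ is an integer, and the transition probabilities are suitably ordered. This paper keeps the last two assumptions and asks how different the nodes can be before RR stops being exactly optimal for the long-run average throughput.

Each node has a lower and an upper Whittle index associated with the period $M/K$. For one server, under a regularity condition that holds near every non-degenerate symmetric system, RR is proved optimal among all feedback policies if and only if a *cut condition* holds: however the nodes are split into two sets, the mean lower index of the first is at most the mean upper index of the second. Regularity need not be assumed if $M\ge7$, the expiration probability is common, and tasks are generated independently of the schedule with probabilities at most $1/7$. For one server and uninformative outcomes, an optimal policy is also found when regularity is strict and a single cut is slightly violated. For several servers the cut condition remains necessary, but is not sufficient.

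Whittle's relaxation is attained by RR only if the same comparison holds with the maximum and the minimum in place of the means. The results therefore give exact solutions of restless bandits with arbitrarily many different arms in a range where that relaxation is not tight.

## I. Introduction and System Model

Serving nodes in a fixed cycle needs neither feedback nor knowledge of their statistics. It is shown in [1] that this simple rule can be exactly optimal. The setting is a *centralized controller* (CC) that assigns $K$ servers per slot to nodes $U_1,\dots,U_M$ whose task queues it cannot see. A scheduled node completes a task if it has one, and otherwise the server is wasted for that slot.

The proof in [1] exchanges the roles of two nodes, and so requires identical statistics. It does not tell whether RR remains optimal when one node generates tasks slightly faster than the others. We determine when it does.

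### A. Markov Formulation

Let $Q_i(t)\in\{0,1\}$ be the number of tasks at $U_i$ in slot $t$. The queues start independently, with arbitrary distributions, and evolve independently given the scheduling decisions. The probability that $Q_i(t+1)=1$ is as follows.

| | $Q_i(t)=0$ | $Q_i(t)=1$ |
|---|---|---|
| $U_i$ not scheduled | $p_i$ | $p_i+\delta_i$ |
| $U_i$ scheduled | $b_i$ | $a_i$ |

Throughout, we assume that

$$m=M/K\ge2\text{ is an integer},\qquad 0\le a_i\le b_i\le p_i,\qquad 0<p_i<p_i+\delta_i\le1. \tag{1}$$

These are the assumptions of [1], imposed node by node, with the degenerate cases $m=1$, $p_i=0$ and $\delta_i=0$ excluded.

In the main example, a waiting task expires with a common probability $\theta\in[0,1)$ per slot, and $U_i$ generates a task with probability $p_i\in(0,1)$ whatever the CC does. Thus

$$a_i=b_i=p_i,\qquad \delta_i=(1-\theta)(1-p_i). \tag{2}$$

We call (2) the *standard model*.

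### B. Related Work and Contributions

**Main Contributions:** All results concern the long-run average criterion under (1). We attach to each node an explicit *index window* $[W_i^-,W_i^+]$, and show that RR attains Whittle's upper bound exactly when the windows have a common point (Proposition 3). The true optimality region can be larger.

1. For $K=1$, under the regularity condition (12), RR is optimal if and only if the average of $W^-$ over each nonempty proper set of nodes is at most the average of $W^+$ over its complement (Theorem 7).
2. In the standard model with $K=1$, $M\ge7$ and all $p_i\le1/7$, this criterion holds without assuming regularity (Theorem 8). For large $M$, with $p_i$ of order $1/M$ and $\theta=O(1/M)$, equally spaced generation probabilities can be spread twice as widely as Whittle's bound certifies (Corollary 9).
3. For $K=1$, $M\ge3$ and $a_i=b_i$, we find an optimal policy when one cut is violated by an amount that is small relative to the regularity margin (Theorem 10).
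4. For every $K$, the cut condition is necessary. In the special model for which [1] computes the Whittle index, RR is optimal only if all nodes are identical (Corollary 13). For $K=2$, the cut condition is not sufficient (Proposition 14).

**Related Work:** Exact optimality of myopic policies for identical arms is proved in [1], [3], [4]. Sufficient conditions for non-identical channels, whose evolution does not depend on the schedule, are given in [5]. Itai and Rosberg [6] study unit buffers with unequal generation probabilities and no expiration. They obtain an upper bound by spacing services equally, and construct a schedule that comes close to it.

When $a_i=b_i$, the reward depends only on the times between services. This is also the case in periodic maintenance [7]–[10], age-of-information scheduling [11] and recharging bandits [12]. That literature gives exact solutions for two nodes [9], [11], a detailed study of three machines [8], and approximation algorithms for any number [7], [10], [12]. We know of no earlier characterization of the optimality of RR for an arbitrary number of unequal nodes. Corollary 11 supplies one for the maintenance problem of [7] as well.

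Our proof counts nested service intervals. Such pairs are the inversions of an infinite permutation, a viewpoint familiar from juggling sequences [13]. Lemma 5c) is a local counterpart of the Diaconis–Graham comparison between inversions and displacement [14]. The schedule of Sec. IV is a standard balanced-sequence construction [15], [16]. What is new there is its optimality when all nodes differ.

*Notation:* We identify $U_i$ with $i$, and drop the node index when one node is considered. We write $[y]_+=\max\{y,0\}$ and $\operatorname{avg}_{\mathcal A}W=|\mathcal A|^{-1}\sum_{i\in\mathcal A}W_i$. The indicator function is $1(\cdot)$.

## II. Problem Formulation

### A. Problem Definition

When it serves $U_i$ in slot $t$, the CC observes the *outcome* $Q_i(t)$. A policy $\pi$ chooses $K$ nodes per slot, possibly at random, using all earlier decisions and outcomes. Let $V_T^\pi$ be the expected number of tasks completed in slots $1,\dots,T$, and let

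$$J^\pi=\limsup_{T\to\infty}V_T^\pi/T,\qquad J^*=\sup_\pi J^\pi .$$

A policy is *optimal* if $J^\pi=J^*$. An RR policy serves $m$ fixed groups of $K$ nodes cyclically.

### B. Throughput in Terms of Service Intervals

Let $s=p/(1-\delta)$, so that $p<s\le1$. If a node was last served $g\ge1$ slots ago with outcome $x$, its queue is full with conditional probability

$$\phi(x,g)=s-\big(s-b+(b-a)x\big)\delta^{g-1}.$$

By (1), we have $0<\phi(1,m)\le\phi(0,m)<1$. Define

$$z=\frac1{1+(b-a)\delta^{m-1}},\quad r=z\phi(0,m),\quad \alpha_0=z(s-b)\delta^{m-1},\quad \alpha_1=z(s-a)\delta^{m-1}.$$

Then $0<r<1$ and $0<\alpha_0\le\alpha_1$.

Two consecutive services of a node, in slots $t<t'$, form an *interval* with *deviation* $d=t'-t-m$. If the first outcome is $x$, we assign to the interval the *gain*

$$G(x,d)=m\alpha_x(1-\delta^d)-rd .$$

Since $1-z=z(b-a)\delta^{m-1}$, substitution gives

$$z\phi(x,m+d)+(1-z)x=\frac{r(m+d)+G(x,d)}m. \tag{3}$$

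**Lemma 1.** Suppose that a policy always serves a given node at least once in slots $1,\dots,T$. Let $t_1<\dots<t_n$ be its service slots in this range, $X_1,\dots,X_n$ the outcomes, and $d_k=t_k-t_{k-1}-m$. Then

$$0\le \mathrm E\sum_{k=1}^nX_k-\frac1m\mathrm E\Big[r(t_n-t_1)+\sum_{k=2}^nG(X_{k-1},d_k)\Big]\le1 .$$

*Proof:* We have

$$\sum_{k=1}^nX_k=\sum_{k=2}^n\big(zX_k+(1-z)X_{k-1}\big)+zX_1+(1-z)X_n .$$

The last two terms add up to a number in $[0,1]$. Each decision precedes the outcome of its slot, so for $k\ge2$ the term $zX_k$ may be replaced in expectation by $z\phi(X_{k-1},m+d_k)$. Now apply (3). ∎

Since $G(x,0)=0$, every RR policy has throughput $J^{RR}=\frac1m\sum_ir_i$.

To bound other policies, fix the reference RR policy that serves $U_i$ in the slots $t\equiv i\pmod m$. Given $\pi$ and $T$, the *completed schedule* follows $\pi$ in slots $1,\dots,T$ and the reference policy in all other slots $t\in\mathbb Z$.

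Put $T'=m(\lceil T/m\rceil+1)$. The intervals of each node that end in $[1,T']$ have total length $T'$, and all other intervals have deviation zero. Write $i(I)$ and $d_I$ for the node and the deviation of an interval $I$, and let $\bar G_i(d)=\max_{x}G_i(x,d)$.

**Lemma 2.** For every $\pi$ and $T$,

$$V_T^\pi\le TJ^{RR}+3M+\frac1m\,\mathrm E\sum_I\bar G_{i(I)}(d_I), \tag{4}$$

where the sum is over the intervals of the completed schedule.

*Proof:* Apply Lemma 1 to each node under the completed schedule on $[1,T']$, and replace $G$ by $\bar G$. For the interval that ends at $t_1$, add the term $(r(m+d)+\bar G(d))/m$, which is nonnegative by (3). Summing over the nodes gives (4) with $T'J^{RR}+M$ in place of $TJ^{RR}+3M$. Finally, $(T'-T)J^{RR}\le2\sum_ir_i\le2M$. ∎

### C. Index Windows and Whittle's Relaxation

The *lower* and *upper indices* of a node are

$$W^-=G(0,-1)=r-m\alpha_0\frac{1-\delta}\delta,\qquad W^+=-G(1,1)=r-m\alpha_1(1-\delta). \tag{5}$$

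Thus $W^-$ is the largest gain from serving the node one slot early, and $W^+$ is the smallest loss from serving it one slot late. The window $[W^-,W^+]$ has width

$$c=W^+-W^-=mz(1-\delta)\delta^{m-2}(p-b+\delta a)\ge0. \tag{6}$$

Larger deviations incur additional penalties, measured by

$$c^-=m\alpha_0(1-\delta)^2/\delta^2,\qquad c^+=m\alpha_1(1-\delta)^2. \tag{7}$$

Precisely, for $n\ge1$, and with $n<m$ in the middle inequality,

$$\bar G(0)=0,\qquad \bar G(-n)\le nW^--(n-1)c^-,\qquad \bar G(n)\le-nW^+-(n-1)c^+. \tag{8}$$

To see this, note that the maximum defining $\bar G(d)$ is attained at $x=0$ for $d<0$ and at $x=1$ for $d>0$. With $u=(1-\delta)/\delta$, the two bounds then follow from

$$\delta^{-n}-1\ge nu+(n-1)u^2,\qquad 1-\delta^n\le n(1-\delta)-(n-1)(1-\delta)^2 .$$

Whittle's relaxation [2] permits any number of services per slot, provided that their expected number up to slot $T$ is $KT+o(T)$. Let $J^W\ge J^*$ be its value. Lemmas 1 and 2 apply unchanged to relaxed policies.

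**Proposition 3.** Under (1), $J^W=J^{RR}$ if and only if

$$\max_iW_i^-\le\min_jW_j^+. \tag{9}$$

*Proof:* If $\lambda$ lies in every window, then (8) gives $\bar G_i(d)\le-\lambda d$. Also $\sum_Id_I=m(KT-S)$, where $S$ is the number of services in $[1,T]$. Hence (4) yields $V_T^\pi\le TJ^{RR}+o(T)$.

Conversely, let $W_i^->W_j^+$. Serve all nodes with period $m$, with two exceptions. After an outcome $0$, serve $U_i$ one slot early with probability $\xi_i<1$. After an outcome $1$, serve $U_j$ one slot late with probability $\xi_j<1$.

The outcomes of each node form an irreducible two-state chain. The long-run rate of each exception is therefore continuous in its probability, and vanishes only when that probability is zero. We can thus give both rates the same value $\nu>0$. The relaxed constraint then holds, and by Lemma 1 the throughput is $J^{RR}+\nu(W_i^--W_j^+)/m$. ∎

Charging $\lambda$ per service replaces $r$ by $r-\lambda$ and $G(x,d)$ by $G(x,d)+\lambda d$. By the same argument, period $m$ is optimal for an isolated node exactly when $\lambda\in[W^-,W^+]$. In this sense the ends of the window are average-reward Whittle indices.

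## III. Optimality of the Round-Robin Policy

In the relaxation, a busy node can take service time directly from a quiet one. With one real server, it can advance in the cycle only by overtaking its predecessor. To gain a full turn on the quiet node, it must involve all the nodes in between. We show that this replaces the extremes in (9) by averages.

### A. The Cut Condition Is Necessary

A *cut* is an ordered pair $(\mathcal A,\mathcal B)$ of disjoint nonempty sets of nodes with $|\mathcal A|+|\mathcal B|=m$. For $K=1$, the set $\mathcal B$ is the complement of $\mathcal A$. The *excess* of a cut is

$$\varepsilon(\mathcal A,\mathcal B)=\operatorname{avg}_{\mathcal A}W^--\operatorname{avg}_{\mathcal B}W^+ .$$

The *cut condition* is

$$\operatorname{avg}_{\mathcal A}W^-\le\operatorname{avg}_{\mathcal B}W^+\quad\text{for every cut }(\mathcal A,\mathcal B). \tag{10}$$

For $K=1$ it can be checked by $M-1$ sortings. Among the sets $\mathcal A$ of size $k$, the excess is largest for the $k$ nodes with the largest values of $(M-k)W_i^-+kW_i^+$.

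**Proposition 4.** Under (1), for any $K$, if RR is optimal then (10) holds.

*Proof:* See Appendix A. ∎

We record a consequence of (10). Take a set $\mathcal S$ of $m$ nodes that contains $i\ne j$. Adding the inequalities for the cuts $(\{i\},\mathcal S\setminus\{i\})$ and $(\mathcal S\setminus\{j\},\{j\})$ gives

$$W_i^--W_j^+\le\frac1m\sum_{l\in\mathcal S\setminus\{i,j\}}c_l\le\frac{m-2}m\max_lc_l. \tag{11}$$

### B. The Cut Condition Is Sufficient for One Server under Regularity

From here to the end of Sec. IV, let $K=1$, so that $m=M$. We call the system *regular* if

$$c_l\le c_i^-+c_j^+\quad\text{for all distinct }i,j,l. \tag{12}$$

In terms of $\bar G$, this says that reversing three consecutive nodes at once gains no more than doing so by three adjacent swaps. The condition is empty for $M=2$. Since $\alpha_1\ge\alpha_0$, every node has $c\le\delta c^-<c^-$. Hence (12) holds in a neighborhood of every symmetric system that satisfies (1).

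An interval $[u,u']$ is *nested* in $[t,t']$ if $t<u<u'<t'$. Nested intervals belong to different nodes, and a completed schedule has only finitely many nested pairs. We use the following counts:

- $\operatorname{in}(I)$ is the number of intervals nested in $I$;
- $\operatorname{out}(I)$ is the number of intervals in which $I$ is nested;
- $\mu(I)=\min\{\operatorname{in}(I),\operatorname{out}(I)\}$;
- $N_{ij}$ is the number of intervals of $U_i$ that are nested in an interval of $U_j$;
- $n_i$ is the number of services of $U_i$ in $[1,T']$.

**Lemma 5.** Every completed single-server schedule has the following properties.

a) $d_I=\operatorname{in}(I)-\operatorname{out}(I)$ for every $I$.

b) $N_{ij}-N_{ji}=n_i-n_j$ for all $i\ne j$.

c) There is a list of triples of intervals, each with the first nested in the second and the second in the third, in which every interval $I$ occurs exactly $\mu(I)$ times in second place, at most $[-d_I-1]_+$ times in first place, and at most $[d_I-1]_+$ times in third place.

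*Proof:* See Appendix B. ∎

The next lemma is stated for general gains because it will be used three times.

**Lemma 6.** Let the constants $W_i^-\le W_i^+$, $c_i=W_i^+-W_i^-$ and $c_i^\pm\ge0$ satisfy (10) and (12). Let the functions $\Gamma_i$ satisfy (8) in place of $\bar G_i$. Then every completed single-server schedule has

$$\sum_I\Gamma_{i(I)}(d_I)\le0 .$$

*Proof:* Let $I$ be an interval of $U_i$. By Lemma 5a), the quantity $\operatorname{out}(I)W_i^--\operatorname{in}(I)W_i^++c_i\mu(I)$ equals $-d_IW_i^+$ if $d_I\ge0$, and $-d_IW_i^-$ if $d_I\le0$. Thus (8) gives

$$\Gamma_i(d_I)\le\operatorname{out}(I)W_i^--\operatorname{in}(I)W_i^++\Big\{c_i\mu(I)-c_i^-[-d_I-1]_+-c_i^+[d_I-1]_+\Big\}.$$

Sum over $I$. By Lemma 5c), the terms in braces add up to at most the sum of $c_l-c_i^--c_j^+$ over the listed triples, where $i,l,j$ are the nodes of the first, second and third intervals. These nodes are distinct, so that sum is nonpositive by (12). Therefore

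$$\sum_I\Gamma_{i(I)}(d_I)\le\sum_{i\ne j}N_{ij}(W_i^--W_j^+).$$

By Lemma 5b), $N_{ij}=\min\{N_{ij},N_{ji}\}+[n_i-n_j]_+$. For each unordered pair, the first part contributes $-(c_i+c_j)\min\{N_{ij},N_{ji}\}\le0$. For the second part, let $\mathcal A_h=\{i:n_i>h\}$. Then

$$\sum_{i\ne j}[n_i-n_j]_+(W_i^--W_j^+)=\sum_{h\in\mathbb Z}\ \sum_{i\in\mathcal A_h}\ \sum_{j\notin\mathcal A_h}(W_i^--W_j^+).$$

For each $h$, the inner double sum is either empty or a positive multiple of the excess of a cut. It is nonpositive by (10). ∎

**Theorem 7.** Assume (1), $K=1$ and (12). The following are equivalent.

a) RR is optimal.

b) The cut condition (10) holds.

c) $V_T^\pi\le TJ^{RR}+3M$ for every policy $\pi$ and every horizon $T$.

*Proof:* Proposition 4 shows that a) implies b). Lemma 6 with $\Gamma_i=\bar G_i$, applied to each sample path in (4), shows that b) implies c). Dividing c) by $T$ and letting $T\to\infty$ gives a). ∎

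Condition (12) cannot simply be dropped. Take $M=3$ and $a_i=b_i=p_i$, with

$$p_1=0.61,\quad p_2=0.58,\quad \delta_1=\delta_2\to0,\quad p_3=\delta_3=1/2 .$$

The windows tend to $\{0.61\}$, $\{0.58\}$ and $[1/2,11/16]$, for which all six cut inequalities are strict. Yet the throughput of the cycle $U_1,U_1,U_3$ exceeds $J^{RR}$ by an amount that tends to $0.01$.

### C. The Standard Model

In the standard model, with moderate generation probabilities, the cut condition itself forces regularity.

**Theorem 8.** Consider (2) with $K=1$, $M\ge7$, any $\theta\in[0,1)$, and all $p_i\le1/7$. Then (10) implies that (12) holds strictly. Consequently, RR is optimal if and only if (10) holds, where

$$W_i^-=p_i\frac{1-\delta_i^M}{1-\delta_i}-Mp_i\delta_i^{M-1},\qquad W_i^+=p_i\frac{1-\delta_i^M}{1-\delta_i}-Mp_i\delta_i^{M}.$$

*Proof:* See Appendix C. ∎

The criterion takes a simple form in large systems. Fix $\rho>0$, $\vartheta\ge0$ and $H>0$, and let

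$$\theta=\frac\vartheta M,\qquad p_i=\frac\rho M\Big(1+\frac{h_i}M\Big),\qquad |h_i|\le H. \tag{13}$$

With $y=\rho+\vartheta$, define

$$\gamma=\frac{y}{\rho+\vartheta(e^y-1-y)/y^2},\qquad D=\max_{(\mathcal A,\mathcal B)}\big(\operatorname{avg}_{\mathcal A}h-\operatorname{avg}_{\mathcal B}h\big),\qquad R=\max_ih_i-\min_ih_i .$$

**Corollary 9.** Consider the standard model with $K=1$ and (13). For each $\eta>0$ and all sufficiently large $M$, uniformly in the $h_i$:

a) RR is optimal if $D\le\gamma-\eta$, and is not optimal if $D\ge\gamma+\eta$.

b) $J^W=J^{RR}$ if $R\le\gamma-\eta$, and $J^W>J^{RR}$ if $R\ge\gamma+\eta$.

*Proof:* By (15) in Appendix C, uniformly over the range (13), we have $dW^-/dp=M(\kappa+o(1))$, where

$$\kappa=\vartheta\int_0^1ve^{-yv}\,dv+\rho e^{-y}=ye^{-y}/\gamma .$$

Also $c_i=Mp_i(1-\delta_i)\delta_i^{M-1}=(\rho ye^{-y}+o(1))/M$. Subtract from all indices the value of $W^-$ at $p=\rho/M$, and multiply by $M/(\rho\kappa)$. The windows become $[h_i+o(1),\,h_i+\gamma+o(1)]$. Now apply Theorem 8 and Proposition 3. ∎

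If the $h_i$ take two values, then $D=R$. If they are equally spaced, then $D=RM/(2(M-1))$. So without expiration, where $\gamma=1$, RR tolerates equally spaced generation probabilities up to a relative spread of about $2/M$, while Whittle's bound certifies only $1/M$. For fixed $\rho$, the tolerance $\gamma$ decays exponentially as $\vartheta\to\infty$.

In [1], RR arises as the *myopic policy*, which serves the nodes most likely to be full. The two policies can coincide far outside the optimality region. Take $\theta=0$ and $1-p_i=e^{-\lambda_i}$ with $\lambda_i=(1+1/M)^i/M$, and start from the beliefs left by RR in the order $1,\dots,M$.

The myopic policy serves the node with the largest product of $\lambda_i$ and time since service. It therefore continues RR forever, because $(1+1/M)^j(M-j)<M$ for $1\le j<M$. However, all window widths are $O(1/M)$, while $W_M^--W_1^+\to2/e-(1+e)e^{-e}>0$. By (11) and Proposition 4, this policy is not optimal for large $M$.

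## IV. Optimality of the Two-Cycle Policy

We now find what replaces RR when one cut inequality fails.

### A. The Policy and Its Throughput

Let $a_i=b_i$ for all $i$, so that the gains do not depend on the outcomes. Fix a cut $(\mathcal A,\mathcal B)$ with $|\mathcal A|=k$ and excess $\varepsilon$, and put

$$\nu=\min\Big\{\frac k{M-1},\frac{M-k}{M+1}\Big\},\qquad\zeta=\frac{k+\nu}M .$$

The *two-cycle policy* gives slot $t$ to $\mathcal A$ if $\lfloor\zeta t\rfloor>\lfloor\zeta(t-1)\rfloor$, and to $\mathcal B$ otherwise. Each set uses its slots in round-robin order.

The $n$th slot of $\mathcal A$ is $\lceil n/\zeta\rceil$, and that of $\mathcal B$ is $\lfloor(n-1)/(1-\zeta)\rfloor+1$. By the choice of $\nu$,

$$M-1\le k/\zeta\le M\le(M-k)/(1-\zeta)\le M+1 .$$

Hence the nodes of $\mathcal A$ have deviations in $\{-1,0\}$, and those of $\mathcal B$ have deviations in $\{0,1\}$. Over $T$ slots, the deviations of a node add up to $-\nu T/k+O(1)$ in the first case and to $\nu T/(M-k)+O(1)$ in the second. By Lemma 1 and (5), the throughput is

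$$J^{RR}+\nu\varepsilon/M. \tag{14}$$

**Theorem 10.** Assume (1), $K=1$, $M\ge3$, and $a_i=b_i$ for all $i$. Suppose that exactly one cut has positive excess $\varepsilon$, and that

$$3\varepsilon\le\min\{c_i^-,\ c_j^+,\ c_i^-+c_j^+-c_l\}\quad\text{for all distinct }i,j,l .$$

Then the two-cycle policy of that cut is optimal, and $J^*$ equals (14).

*Proof:* See Appendix D. ∎

In the standard model with $M\ge7$, these hypotheses hold for each cut on a nonempty open set of vectors $(p_1,\dots,p_M)$. Indeed, give the nodes of $\mathcal B$ one small generation probability, and give those of $\mathcal A$ the larger one for which their lower index equals the upper index of $\mathcal B$. This cut then has zero excess, all others have negative excess, and (12) is strict by Theorem 8. Now increase the probability on $\mathcal A$ slightly. All hypotheses then hold strictly, and so survive small perturbations.

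### B. Application to Periodic Maintenance

In the problem of [7], one of $M\ge2$ machines is serviced per slot. In each slot, machine $i$ costs $w_i>0$ times the number of slots since its last service. Up to an additive constant, this is also the weighted age of information over reliable channels [11]. Here no regularity assumption is needed.

**Corollary 11.** Let $w_1\ge\dots\ge w_M>0$. RR minimizes the long-run average cost if and only if

$$\frac{w_1+\dots+w_k}k\le\frac{M+1}{M-1}\cdot\frac{w_{k+1}+\dots+w_M}{M-k}\qquad\text{for }k=1,\dots,M-1 .$$

*Proof:* An interval of length $g=M+d$ costs $w_ig(g-1)/2$. Compared with $g$ slots at the RR cost rate $w_i(M-1)/2$, it saves $\Gamma_i(d)/M$, where $\Gamma_i(d)=-Mw_id(M+d)/2$. These functions satisfy (8) with

$$W_i^\pm=w_iM(M\pm1)/2,\qquad c_i=c_i^\pm=Mw_i ,$$

and with equality for $n=1$. The stated inequalities are equivalent to (10). If one fails, the two-cycle policy saves $\nu\varepsilon/M>0$ per slot.

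Suppose that they hold, and let $S=\sum_iw_i$. The cuts with a singleton on one side give

$$\frac S{M+2}\le w_l\le\frac{(M+1)S}{M^2-M+2}\quad\text{for all }l .$$

We claim that $w_l\le w_i+w_j$ for distinct $i,j,l$, which is (12). For $M\ge5$, the upper bound above is at most twice the lower bound. For $M=3$, it reads $w_l\le S/2$. For $M=4$, the cut with $\mathcal B=\{i,j\}$ gives $w_i+w_j\ge3S/8>5S/14\ge w_l$.

An optimal cyclic schedule exists [7]. Its intervals are bounded, so completing it changes its cost over $T$ slots by $O(1)$. By Lemma 6, it saves nothing over RR on average. ∎

## V. Extension to Multiple Servers

### A. Necessary and Sufficient Bounds

For arbitrary $K$, the boundary of the optimality region can be located to within one window width. Let $\Delta=\max_iW_i^--\min_jW_j^+$.

**Theorem 12.** Under (1), RR is optimal if $\Delta\le0$, and is not optimal if $\Delta>(1-2/m)\max_ic_i$. In particular, if $m=2$ or all $c_i$ vanish, RR is optimal if and only if $\Delta\le0$.

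*Proof:* Combine Proposition 3, Proposition 4 and (11). ∎

The Whittle index is computed in [1, Sec. IV] for tasks that do not expire and queues that refuse a new task while full. In that model, symmetry turns out to be necessary.

**Corollary 13.** Let $m\ge2$ be an integer, and let $a_i=0$, $b_i=p_i\in(0,1)$ and $\delta_i=1-p_i$. For any $K$, RR is optimal if and only if $p_1=\dots=p_M$.

*Proof:* By (6), all windows are points, so by Theorem 12 RR is optimal exactly when these points coincide. With $q=1-p$, (5) gives

$$W^\pm=\frac{F(p)}{Z(p)},\qquad F(p)=1-q^m-mpq^{m-1},\qquad Z(p)=1+pq^{m-1}.$$

Here $F$ is the probability of at least two successes in $m$ Bernoulli trials. Thus $F\le\binom m2p^2$ and $F'=m(m-1)pq^{m-2}$. Since $Z\ge1$ and $Z'\le q^{m-2}$, we get $F'Z-FZ'>0$. The index is therefore strictly increasing in $p$. ∎

### B. The Cut Condition Is Not Sufficient

With two servers, nodes can pass each other by sharing a slot. This permits improvements that no cut detects.

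**Proposition 14.** There is an instance of the standard model with $K=2$ and $M=8$ that satisfies (10) and (12), and for which RR is not optimal.

*Proof:* Take $\theta=0$ and $p_i=\sqrt{\xi w_i}$. Three nodes $\mathsf F,\mathsf R,\mathsf S$ have weights $w_i=39,22,20$. The other five, all denoted $\mathsf N$, have weight $30$. As $\xi\to0$, in units of $2\xi$, the windows tend to $[3w_i,5w_i]$, and $c_i$ and $c_i^\pm$ tend to $2w_i$.

In the limit, (12) is strict because $39<22+20$. So is (10), since the worst cuts with $|\mathcal A|=1,2,3$ give $117<120$, $103.5<105$ and $99<100$.

Start with the cyclic order of groups $(\mathsf{SN},\mathsf{FN},\mathsf{RN},\mathsf{NN})$. A swap $(i,j)$ exchanges $i$ with a node $j$ of the preceding group, and has gain $W_i^--W_j^+$. Perform the following swaps, one every third round.

| Swap | Resulting groups |
|---|---|
| $(\mathsf F,\mathsf S)$ | $\mathsf{FN},\mathsf{SN},\mathsf{RN},\mathsf{NN}$ |
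| $(\mathsf N,\mathsf S)$ | $\mathsf{FN},\mathsf{NN},\mathsf{RS},\mathsf{NN}$ |
| $(\mathsf N,\mathsf S)$ | $\mathsf{FN},\mathsf{NN},\mathsf{RN},\mathsf{SN}$ |
| $(\mathsf F,\mathsf S)$ | $\mathsf{SN},\mathsf{NN},\mathsf{RN},\mathsf{FN}$ |
| $(\mathsf F,\mathsf R)$ | $\mathsf{SN},\mathsf{NN},\mathsf{FN},\mathsf{RN}$ |
| $(\mathsf N,\mathsf S)$ | $\mathsf{NN},\mathsf{SN},\mathsf{FN},\mathsf{RN}$ |
| $(\mathsf F,\mathsf S)$ | $\mathsf{NN},\mathsf{FN},\mathsf{SN},\mathsf{RN}$ |
| $(\mathsf F,\mathsf N)$ | $\mathsf{FN},\mathsf{NN},\mathsf{SN},\mathsf{RN}$ |
| $(\mathsf F,\mathsf R)$ | $\mathsf{RN},\mathsf{NN},\mathsf{SN},\mathsf{FN}$ |

The final order is a rotation of the initial one, so the sequence can be repeated. Its limiting gain is

$$3(6\cdot39+3\cdot30)-5(6\cdot20+2\cdot22+30)=2>0 .$$

By Lemma 1, this policy beats RR for all small $\xi$. ∎

## VI. Conclusions

For one server and regular systems satisfying (1), the asymmetry that RR tolerates under the average criterion is described exactly by a comparison of mean Whittle indices across cuts. The resulting region can be strictly larger than the one in which RR attains Whittle's bound. When outcomes are uninformative, regularity is strict and a single cut is slightly violated, the optimal schedule splits into two interleaved cycles.

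The exact region remains open for general non-regular systems, and for $K\ge2$ with $m\ge3$ and windows of positive width. The example after Theorem 7 and Proposition 14 show that the cut condition alone cannot settle either case in general. Discounted criteria have not been treated.

## Appendix A: Proof of Proposition 4

Let the cut $(\mathcal A,\mathcal B)$ have excess $\varepsilon>0$. We construct a policy that beats RR.

Use $K-1$ servers to run RR on the nodes outside the cut. The last server follows a cyclic order of $\mathcal A\cup\mathcal B$, which initially lists $\mathcal B$ and then $\mathcal A$. Suppose that $j$ is due in slot $t$ and that $i$ follows it. A *swap* $(i,j)$ begun at $t$ serves $i$ at $t$ and $j$ at $t+1$, and exchanges them in the order. It gives $i$ one deviation $-1$ and $j$ one deviation $+1$, and creates no other nonzero deviation.

Swaps are taken from a fixed list. The first node of $\mathcal A$ overtakes all of $\mathcal B$, then the second does so, and so on. After $|\mathcal A||\mathcal B|$ swaps, every pair in $\mathcal A\times\mathcal B$ has been used once and the cyclic order is restored. The list then repeats.

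Feedback determines when the swaps are made. Let $(i,j)$ be the next listed pair. Call a slot $t>2m$ a *trial* if $j$ is due at $t$ and no swap began in $[t-2m,t-1]$. At a trial, make the swap if and only if the outcome of $j$ at $t-m$ was $1$ and that of $i$ at $t-m+1$ was $0$. By (5), each swap then has gain exactly $W_i^--W_j^+$. The first $n$ swaps therefore have total gain $n\varepsilon+O(1)$.

Since $j$ is not due between $t-m$ and $t$, whether $t$ is a trial is determined before the outcome of slot $t-m$ is seen. At a trial, the two services being tested both close intervals of length $m$. So, given that $t$ is a trial, a swap follows with probability at least

$$\eta=\min_{j\in\mathcal B}\phi_j(1,m)\cdot\min_{i\in\mathcal A}\big(1-\phi_i(0,m)\big)>0 .$$

Every $3m$ consecutive slots contain a trial. The expected number of swaps completed by slot $T$ is thus at least $\eta T/(3m)-O(1)$. All intervals have length at most $m+1$, so Lemma 1 gives

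$$J^\pi\ge J^{RR}+\frac{\eta\varepsilon}{3m^2}>J^{RR}.\qquad∎$$

## Appendix B: Proof of Lemma 5

**Proof of a).** Let $I=[t,t']$, and consider each of the other $M-1$ nodes. A node that is not served inside $I$ has exactly one interval enclosing $I$. A node that is served $n\ge1$ times inside $I$ has $n-1$ intervals nested in $I$ and none enclosing it. Counting the slots inside $I$ gives

$$t'-t-1=\big(M-1-\operatorname{out}(I)\big)+\operatorname{in}(I).$$

**Proof of b).** Let $i<j$, and list the services of these two nodes in $[1-M,T']$ as a word in the letters $i$ and $j$. The first and last $M$ slots of this range follow the reference policy. Hence the word starts with $i$ and ends with $j$, and it has the same number $L$ of runs of each letter. Outside the range, the letters continue to alternate.

An interval of $U_i$ is nested in one of $U_j$ exactly when it corresponds to two adjacent letters $i$. The letter $i$ occurs $n_i+1$ times, so $N_{ij}=n_i+1-L$. Likewise $N_{ji}=n_j+1-L$.

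**Proof of c).** Each slot starts exactly one interval and ends exactly one. For $I=[t,t']$, let $\mathcal I^-(I)$ consist of the intervals nested in $I$ that end before $t+M$. Let $\mathcal I^+(I)$ consist of the intervals enclosing $I$ that end after $t+M$.

At most $[d_I]_+$ intervals end in $[t+M,t')$, and at most $[-d_I]_+$ end in $(t',t+M]$. By a),

$$|\mathcal I^-(I)|\ge\operatorname{in}(I)-[d_I]_+=\mu(I),\qquad|\mathcal I^+(I)|\ge\operatorname{out}(I)-[-d_I]_+=\mu(I).$$

Choose $\mu(I)$ distinct members of each set and pair them. This forms $\mu(I)$ triples with $I$ in second place.

Now fix an interval $I'=[u,u']$. If $I'\in\mathcal I^-(I)$, then $u'-M<t<u$, which leaves $[-d_{I'}-1]_+$ values of $t$. If $I'\in\mathcal I^+(I)$, then $u<t<u'-M$, which leaves $[d_{I'}-1]_+$ values. Since $t$ determines $I$, the claimed bounds follow. ∎

## Appendix C: Proof of Theorem 8

We first bound the rate at which the window width varies with $p$, and then use the cut condition to compare the widths.

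Under (2), we have $z=1$, $r=p(1-\delta^M)/(1-\delta)$ and $\alpha_0=\alpha_1=s\delta^M$. Equations (5)–(7) give the stated indices, together with $c^-=c/\delta$ and $c^+=\delta c$. The indices can be written as $W^-=\Phi_{M-1}(p)$ and $W^+=\Phi_M(p)$, where

$$\Phi_g(p)=\sum_{n=1}^gnp(1-\delta)\delta^{n-1}.$$

Let $\sigma=1-\theta$, so that $d\delta/dp=-\sigma$ and $1-\delta=\theta+\sigma p$. The $n$th term has derivative

$$\theta n\delta^{n-1}+n(n+1)\sigma p\delta^{n-1}-(n-1)n\sigma p\delta^{n-2}.$$

Summing, we obtain

$$\Phi_g'(p)=\theta\sum_{n=1}^gn\delta^{n-1}+g(g+1)\sigma p\delta^{g-1}>0. \tag{15}$$

We claim that, for $p\le1/2$, the width $c=\Phi_M-\Phi_{M-1}$ satisfies

$$-2p\,\Phi_M'\le c'\le\frac2{M-1}\Phi_{M-1}'. \tag{16}$$

Both bounds use the inequality $\sum_{n<M}n\delta^{n-1}\ge\binom M2\delta^{M-2}$. It shows that the first term of (15) grows by a factor of at most $(M+1)/(M-1)$ from $g=M-1$ to $g=M$. The same is true of the second term, and the upper bound follows. For the lower bound, (15) gives

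$$-c'\le M(M-1)\sigma p\delta^{M-2}(\theta+\sigma p).$$

The part containing $\theta$ is at most $2p$ times the first term of $\Phi_M'$. Since $\sigma\le2\delta$, the other part is at most $2p$ times the second term. This proves (16).

Now assume (10). Let $l$ be a node with the widest window, and let $i$ be any other node. If $p_l\ge p_i$, integrating (16) and using (11) gives

$$c_l-c_i\le\frac2{M-1}(W_l^--W_i^-)\le\frac2{M-1}\Big(c_i+\frac{M-2}Mc_l\Big)\le\frac13c_i+\frac5{21}c_l ,$$

where the last step uses $M\ge7$. Thus $c_l\le\frac74c_i$. If instead $p_l<p_i\le1/7$, then

$$c_l-c_i\le\frac27(W_i^+-W_l^+)\le\frac27(c_i+c_l),$$

so that $c_l\le\frac95c_i$. Every width is therefore at least $\frac59c_l$.

Finally, $\delta_j/\delta_i\ge6/7$ for all $i,j$. Hence

$$c_i^-+c_j^+\ge\frac59c_l\Big(\frac1{\delta_i}+\delta_j\Big)\ge\frac{10}9\sqrt{\frac67}\;c_l>c_l .$$

So (12) holds strictly, and RR is optimal by Theorem 7. The converse is Proposition 4. ∎

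## Appendix D: Proof of Theorem 10

By (14), it suffices to prove that $J^*\le J^{RR}+\nu\varepsilon/M$. We remove from the gains a term whose total is easy to bound, and apply Lemma 6 to the remainder.

**Case $\nu=k/(M-1)$.** Set $\Gamma_j=\bar G_j$ for $j\in\mathcal B$, and

$$\Gamma_i(d)=\bar G_i(d)-\varepsilon\,\frac{M+d}{M-1}\,1(d<0)\qquad\text{for }i\in\mathcal A .$$

We have $\frac{M-n}{M-1}=n-(n-1)\frac M{M-1}$. For $i\in\mathcal A$, the function $\Gamma_i$ therefore satisfies (8) with $W_i^-$ lowered by $\varepsilon$ and $c_i^-$ lowered by $\varepsilon M/(M-1)$.

**Case $\nu=(M-k)/(M+1)$.** Set $\Gamma_i=\bar G_i$ for $i\in\mathcal A$, and

$$\Gamma_j(d)=\bar G_j(d)-\varepsilon\,\frac{M+d}{M+1}\,1(d>0)\qquad\text{for }j\in\mathcal B .$$

We have $\frac{M+n}{M+1}=n-(n-1)\frac M{M+1}$. For $j\in\mathcal B$, the function $\Gamma_j$ therefore satisfies (8) with $W_j^+$ raised by $\varepsilon$ and $c_j^+$ lowered by $\varepsilon M/(M+1)$.

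In either case, the excess of $(\mathcal A,\mathcal B)$ becomes zero and no excess increases, so the new constants satisfy (10). Each width grows by at most $\varepsilon$. Only one of the two families $c^-$, $c^+$ changes, and its members decrease by at most $3\varepsilon/2$. By the assumed margin, they remain nonnegative and (12) still holds. Lemma 6 gives $\sum_I\Gamma_{i(I)}(d_I)\le0$.

For each node, the intervals with nonzero deviation have total length at most $T'$. The removed terms thus add up to at most $\nu\varepsilon T'$. By (4),

$$V_T^\pi\le TJ^{RR}+3M+\nu\varepsilon T'/M$$

for every policy. Dividing by $T$ and letting $T\to\infty$ completes the proof. ∎

## References

[1] F. Iannello, O. Simeone and U. Spagnolini, "On the optimal scheduling of independent, symmetric and time-sensitive tasks," arXiv:1112.1229, 2011.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

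[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, pp. 4040–4050, 2009.

[4] P. Blasco and D. Gündüz, "Multi-access communications with energy harvesting: A multi-armed bandit model and the optimality of the myopic policy," arXiv:1501.00329, 2015.

[5] K. Wang, L. Chen, Q. Liu and K. Al Agha, "On optimality of myopic policy for restless multi-armed bandit problem with non i.i.d. arms and imperfect detection," arXiv:1205.5375, 2012.

[6] A. Itai and Z. Rosberg, "A golden ratio control policy for a multiple-access channel," *IEEE Trans. Autom. Control*, vol. 29, no. 8, pp. 712–718, 1984.

[7] S. Anily, C. A. Glass and R. Hassin, "The scheduling of maintenance service," *Discrete Appl. Math.*, vol. 82, pp. 27–42, 1998.

[8] S. Anily, C. A. Glass and R. Hassin, "Scheduling maintenance services to three machines," *Ann. Oper. Res.*, vol. 86, pp. 375–391, 1999.

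[9] S. Anily and J. Bramel, "Periodic scheduling with service constraints," *Oper. Res.*, vol. 48, no. 4, 2000.

[10] A. Bar-Noy, R. Bhatia, J. Naor and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, no. 3, 2002.

[11] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," arXiv:1908.10438, 2019.

[12] R. Kleinberg and N. Immorlica, "Recharging bandits," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2018.

[13] R. Ehrenborg and M. Readdy, "Juggling and applications to $q$-analogues," *Discrete Math.*, vol. 157, pp. 107–125, 1996.

[14] P. Diaconis and R. L. Graham, "Spearman's footrule as a measure of disarray," *J. Roy. Statist. Soc. B*, vol. 39, no. 2, pp. 262–268, 1977.

[15] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, no. 4, pp. 543–556, 1985.

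[16] E. Altman, B. Gaujal and A. Hordijk, "Balanced sequences and optimal routing," *J. ACM*, vol. 47, no. 4, pp. 752–775, 2000.
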